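# Few Interviews Away from Super-Stability: A Parameterized Dichotomy for the Offline Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching market with partially known preferences, agents can refine their rankings through interviews. Rastegari, Goldberg and Manlove showed that, given the true preferences, it is NP-complete to decide whether $K$ interviews can make some matching super-stable. We ask for which kinds of initial knowledge this is tractable when $K$ is small. If agents draw transitive conclusions from their interviews, the boundary lies exactly at ties. For every class of partial orders closed under taking induced suborders and adding a new top element, the problem is fixed-parameter tractable in $K$ if the class contains only lists with ties, and W[1]-hard otherwise. The algorithm for ties also handles capacities, non-bipartite markets and interview costs. In bipartite markets with ties and unit costs, it works for the smaller parameter $K-\lambda$, where $\lambda$ is the least number of potential blocking pairs of a stable matching. Even for ties, there is no polynomial kernel unless NP $\subseteq$ coNP/poly.

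## 1 Introduction

Participants in a large matching market rarely know their own rankings in full, and the interviews through which they learn them are expensive. Rastegari, Goldberg and Manlove [20] proposed to measure interview strategies against an offline benchmark: the least number of interviews after which some matching is *super-stable*, that is, stable however the remaining uncertainty is resolved. They proved that computing it is NP-hard.

They also explained what a *given* matching costs when preferences are lists with ties. Every potential blocking pair must meet, some matched pairs are forced to meet, and what remains is an instance of Vertex Cover. A given matching can therefore be certified efficiently whenever few interviews are needed. The benchmark, however, is a minimum over all stable matchings, of which there may be exponentially many. This suggests the following question.

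> If a market is only $K$ interviews away from having a super-stable matching, can those interviews be found in time $f(K)$ times a polynomial? How does the answer depend on what agents initially know?

To see why the form of this knowledge matters, suppose that hospital $h$ knows it prefers resident $r_1$ to $r_2$, but cannot place $r_3$. Its true order is $r_1,r_2,r_3$, and it must confirm that $r_1$ is better than $r_3$. It can interview $r_1$ and $r_3$. Alternatively, it can interview $r_2$ and $r_3$ and use transitivity. If $r_2$ can use $h$ as a reference point in the same way, then one interview serves two agents who have no interest in each other. With ties, this cannot happen.

We show that this three-candidate pattern is the only obstacle.

- For lists with ties, the problem is fixed-parameter tractable (FPT) in $K$. Ties may have any size, the market need not be bipartite, and capacities and interview costs are allowed (Theorem 13). This covers the many-to-one markets suggested for future study in [20].
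- For bipartite markets with ties and unit costs, the unavoidable interviews between potential blocking pairs can be left out of the parameter (Theorem 14). The total number of interviews may then be large.
- Once the pattern above is allowed below a known first choice, the problem is W[1]-hard, even for one-to-one markets with lists of length at most four (Theorem 6). This yields the dichotomy (Corollary 15).

We also prove W[1]-hardness for general partial orders when transitive deductions are forbidden (Theorem 7), and a kernel lower bound for ties (Theorem 8).

**Related work.** The interview model is due to Rastegari, Condon, Immorlica and Leyton-Brown [19]. Drummond and Boutilier [7] combined it with comparison queries. The closest work to ours is [20], whose method for the benchmark is to enumerate the stable matchings. Bampis et al. [3] study one-sided uncertainty. Their offline results are NP-hardness and an $O(\log n\log\log n)$-approximation for certifying the stable matching that is optimal for the uncertain side. Probabilistic models with a different objective, interim stability, are treated in [1, 2]. Distance from super-stability has also been measured by blocking pairs [18] and by deleted agents [13]. We know of no earlier fixed-parameter algorithm or parameterized lower bound for the benchmark.

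Our algorithms reduce to a theorem of Kim, Kratsch, Pilipczuk and Wahlström [15], proved by directed flow-augmentation [14]. The constraints that arise are chains of implications, like those of Chitnis, Egri and Marx [6]. We also use the 2-SAT description of stable matchings [9, 11] and a gadget of Cechlárová and Fleiner [5]. Optimizing over stable matchings by minimum cuts goes back to [12], and [8] gives a general theory. The idea of obtaining hardness by letting two unrelated choices share one cost comes from Marx and Razgon [17].

## 2 Preliminary definitions and results

### 2.1 Markets and stability

A *market* is a simple graph whose vertices are agents and whose edges are the mutually acceptable pairs. Each agent $a$ has a capacity $\kappa(a)$, with $1\le\kappa(a)\le\deg(a)$, and two orders on its incident edges:

- a strict partial order $>_a$, its initial knowledge;
- a linear extension $\succ_a$ of $>_a$, its true preference.

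The order $>_a$ is a *list with ties* if incomparability is an equivalence relation. Its classes, the *ties*, are then intervals of $\succ_a$, and $C_a(e)$ denotes the tie containing $e$. A market *with ties* is one in which every $>_a$ has this form. As in [20], an SMPI instance is a bipartite market with unit capacities, and an SMTI instance is an SMPI instance with ties.

A *matching* $\mu$ is a set of edges such that the set $\mu(a)$ of its edges at $a$ has size at most $\kappa(a)$ for every $a$. Agent $a$ is *full* if equality holds. Agent $a$ *dominates* an incident edge $e$ in $\mu$ if $a$ is full and $g\succ_a e$ for all $g\in\mu(a)$. A matching is *stable* if every edge outside it is dominated at some end. An edge is *stable* if it belongs to some stable matching. These notions refer only to the true preferences.

The next lemma is a form of the classical opposition of interests [11, 21]. We prove it in the generality needed here.

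**Lemma 1.** *Let $\mu$ and $\nu$ be stable matchings. Then $|\mu|=|\nu|$, and each $e\in\nu\setminus\mu$ is dominated in $\mu$ at exactly one end. The other end $a$ of $e$ dominates in $\nu$ every edge of $\mu(a)\setminus\nu(a)$.*

*Proof.* Let $A_\mu$ be the set of agents that dominate in $\mu$ some edge of $\nu\setminus\mu$, and define $A_\nu$ symmetrically. These sets are disjoint, since an agent $a$ in both would have edges $e\in\nu$ and $g\in\mu$ with $g\succ_a e\succ_a g$.

Each edge of $\nu\setminus\mu$ has an end in $A_\mu$. Each edge of $\mu\setminus\nu$ has an end in $A_\nu$, and hence at most one end in $A_\mu$. As the agents of $A_\mu$ are full in $\mu$,
$$|\nu\setminus\mu|\le\sum_{a\in A_\mu}|\nu(a)\setminus\mu(a)|\le\sum_{a\in A_\mu}|\mu(a)\setminus\nu(a)|\le|\mu\setminus\nu|.$$
The symmetric inequalities also hold, so all are equalities. Hence every edge of the symmetric difference has one end in $A_\mu$ and one in $A_\nu$. An edge of $\nu\setminus\mu$ is therefore dominated in $\mu$ precisely at its end in $A_\mu$, and an edge of $\mu\setminus\nu$ is dominated in $\nu$ precisely at its end in $A_\nu$. ∎

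### 2.2 Interviews and deductions

A set of interviews is a set $T$ of edges. After these interviews, agent $a$ knows the transitive closure $>_a^T$ of the union of $>_a$ with the restriction of $\succ_a$ to $T$.

**Observation 2.** *We have $g>_a^T e$ if and only if $g>_a e$, or $g\ge_a g'\succ_a e'\ge_a e$ for some $g',e'\in T$. If $>_a$ is a list with ties and $g\succ_a e$ lie in the same tie, then $g>_a^T e$ if and only if $g,e\in T$.*

*Proof.* In a chain of comparisons from $g$ to $e$ that uses interviews, let $g'$ and $e'$ be the first and last elements of $T$. The converse is clear. In the second statement all four edges lie in one tie, so $g'=g$ and $e'=e$. ∎

Given $\mu$ and $T$, agent $a$ *rejects* $e$ if $a$ is full and $g>_a^T e$ for all $g\in\mu(a)$. The set $T$ *certifies* $\mu$ if every edge outside $\mu$ is rejected at some end. This says that $\mu$ is super-stable in the refined instance. Rejection implies domination, so only stable matchings can be certified. We write $B(\mu)$ for the set of *potential blocking pairs*: the edges outside $\mu$ that neither end rejects when $T=\emptyset$.

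Taking the transitive closure makes the refined instance an SMPI instance, as [20] requires. When counting interviews, however, [20, Sections 2.2 and 4] assumes that an agent learns a new comparison only by meeting both candidates. We call this the model *without deductions*: in the definition of rejection, the union above is used without closure. By Observation 2, the two models coincide for ties. Deductions are allowed everywhere below except in Theorem 7.

### 2.3 Definition of the problem

**Definition 3.** An instance of ICR-Dec is a market together with an integer $K$. The problem is to decide whether some set of at most $K$ interviews certifies some matching.

For SMPI instances this is the problem of [20]. Trying all sets of interviews solves such an instance $I$ in time $|I|^{O(K)}$. The problem is *FPT* in a parameter $k$ if it can be solved in time $f(k)|I|^{O(1)}$ for a computable function $f$.

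Section 3 proves the hardness results, all from one gadget. Section 4 gives the algorithms and derives the dichotomy. Section 5 lists open questions.

## 3 Hardness results

### 3.1 Clocks

A *clock* of length $n$ and width $N$ is the following bipartite market with unit capacities. For each $v\in\mathbb Z_N$ there are two paths, called *tracks*:
$$m_{1,v},\,x_{1,v},\,m_{2,v},\dots,x_{n,v},\,m_{n+1,v}\qquad\text{and}\qquad w_{0,v},\,y_{0,v},\,w_{1,v},\dots,y_{n-1,v},\,w_{n,v}.$$
The agents $m$ and $y$ are men, and the agents $w$ and $x$ are women. For $1\le j\le n$ and $v\in\mathbb Z_N$ there is also an edge $m_{j,v}w_{j,v+j}$, called a *rung of level $j$*.

The true lists are as follows, best first. We suppress the second index, and entries that do not exist are omitted.
$$\begin{array}{ll}
m_j:\ x_{j-1},\ \text{rung},\ x_j\qquad & x_j:\ m_j,\ m_{j+1}\\
w_j:\ y_j,\ \text{rung},\ y_{j-1} & y_j:\ w_{j+1},\ w_j
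\end{array}$$

For each *position* $\tau\in\{1,\dots,n\}$, let $\mu_\tau$ be the perfect matching consisting of:

- all rungs of level $\tau$;
- the edges $x_jm_j$ and $y_jw_j$ for $j<\tau$;
- the edges $x_jm_{j+1}$ and $y_jw_{j+1}$ for $j\ge\tau$.

**Lemma 4.** *The stable matchings of a clock are exactly $\mu_1,\dots,\mu_n$. In $\mu_\tau$, the edges $m_\tau x_\tau$ and $w_\tau y_{\tau-1}$ are dominated only by $m_\tau$ and $w_\tau$, respectively. Every other edge outside $\mu_\tau$ is dominated by an agent holding a track edge that is its first choice.*

*Proof.* In $\mu_\tau$, the agents $x_j,w_j$ with $j<\tau$ and the agents $y_j,m_{j+1}$ with $j\ge\tau$ hold track edges that are their first choices. These agents cover all edges outside $\mu_\tau$ except the edges $m_\tau x_\tau$ and $w_\tau y_{\tau-1}$. For those, the claim can be read off the lists. So $\mu_\tau$ is stable, and every rung is a stable edge.

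Let $\mu$ be any stable matching. It is perfect by Lemma 1. Counting men and women shows that each track meets exactly one rung of $\mu$, and this rung determines $\mu$ on the track. Let $\alpha_v$ and $\beta_v$ be the levels of this rung on the $m$-track and the $w$-track of index $v$. Then $m_{j,v}$ dominates his rung exactly when $\alpha_v<j$, and $w_{j,v}$ dominates hers exactly when $\beta_v>j$.

Suppose that $\alpha_v>j\ge1$. The rung $m_{j,v}w_{j,v+j}$ is unused and its man does not dominate it, so $\beta_{v+j}\ge j+1$. Hence the rung $m_{j+1,v-1}w_{j+1,v+j}$ is either used or dominated by its woman. In neither case does its man dominate it, by Lemma 1. So $\alpha_{v-1}>j$.

Thus $\alpha_{v-1}\ge\alpha_v$ for all $v\in\mathbb Z_N$. All the $\alpha_v$ equal some $\tau$, and $\mu=\mu_\tau$. ∎

Our reductions take disjoint clocks and insert new edges into the lists. A *setting* is a union of one matching $\mu_\tau$ from each clock.

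**Lemma 5.** *If all settings remain stable and no new edge is stable, then the stable matchings are exactly the settings. Both hypotheses hold if each new edge has an end $a$ such that*

1. *$a$ ranks the new edge below all its clock edges, and*
2. *the last clock edge of $a$ is the first choice of the agent at its other end.*

*Proof.* A stable matching without new edges is stable in each clock, so Lemma 4 gives the first claim. For the second, condition 1 shows that $a$ dominates the new edge in every setting. By condition 2, every stable matching gives $a$ an edge at least as good as its last clock edge. So no stable matching contains the new edge. ∎

### 3.2 Partial orders

Let $Q$ be the partial order on four elements generated by $e_1>e_2>e_3$ and $e_1>e_4$. It is the example from the introduction, placed below a known first choice.

**Theorem 6.** *ICR-Dec is W[1]-hard in $K$, even for SMPI instances in which each initial order is either $Q$ or a linear order on at most three elements. Under the Exponential Time Hypothesis (ETH), these instances cannot be solved in time $f(K)|I|^{o(K/\log K)}$ for any function $f$.*

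*Proof.* We reduce from Partitioned Subgraph Isomorphism. The input is a graph $H$ with $\ell$ edges and no isolated vertices, and a graph $G$ with vertex classes $V_i$ for $i\in V(H)$. The task is to choose $v_i\in V_i$ so that $v_iv_j\in E(G)$ whenever $ij\in E(H)$. This problem contains Multicoloured Clique, so it is W[1]-hard in $\ell$. Under ETH it has no algorithm with running time $f(\ell)|G|^{o(\ell/\log\ell)}$ [16].

By repeatedly deleting useless vertices, we may assume that each vertex of $V_i$ has a neighbour in $V_j$ whenever $ij\in E(H)$, and that no class is empty.

*Clocks and links.* All clocks have width $3\ell$. For each $i$, take a clock $D_i$ whose positions are the vertices of $V_i$. For each ordered pair $(i,j)$ with $ij\in E(H)$, take a clock $D_{ij}$ whose positions are the edges between $V_i$ and $V_j$. Order these so that edges with the same end in $V_i$ are consecutive.

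A *link* between two clocks consists of a partition of the positions of each into intervals, called *windows*, and a bijection between the two partitions. A setting *satisfies* the link if its two positions lie in corresponding windows. We use $3\ell$ links.

- For each ordered pair $(i,j)$ as above, link $D_i$ to $D_{ij}$. The window $\{v\}$ corresponds to the window of edges incident with $v$.
- For each edge $ij$ of $H$, link $D_{ij}$ to $D_{ji}$. The window $\{e\}$ corresponds to $\{e\}$.

Some setting satisfies all links if and only if the input is a yes-instance.

*New edges.* Assign a different index in $\mathbb Z_{3\ell}$ to each link. The edges added for a link use only agents with that second index.

For each window $[p,q]$ of the link, add a *probe* edge $y_{p-1}x_q$ in the clock concerned. One end of the probe is its *doubter*: the man in the first clock of the link, and the woman in the second. Join the doubters of corresponding windows by a *reference* edge. The graph remains bipartite, and each agent lies on at most one probe.

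A doubter has the true list
$$\text{first clock edge},\quad\text{second clock edge},\quad\text{reference edge},\quad\text{probe}.$$
Its initial order is $Q$, with $e_1,\dots,e_4$ in this sequence. The other end of a probe ranks the probe between its two clock edges. All agents except the doubters know their true lists.

Every new edge has a doubter as an end, and no agent $m$ or $w$ receives a new edge. By Lemma 5, the stable matchings are the settings.

*The cost of a setting.* Fix a setting. All unused clock edges and all reference edges are rejected without interviews. Consider the probe of a window $[p,q]$ in a clock at position $\tau$. If $\tau<p$ then $y_{p-1}$ holds his first choice, and if $\tau>q$ then $x_q$ holds hers. In both cases the probe is rejected without interviews.

If $p\le\tau\le q$, call the probe *active*. Both ends then hold their second clock edges, so only the doubter can reject it. By Observation 2, the doubter does so exactly when $T$ contains the probe together with at least one of the doubter's second clock edge and reference edge.

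Each link has two active probes. If the link is satisfied, their doubters share a reference edge, and three interviews are necessary and sufficient. Otherwise the two requirements involve disjoint sets of edges, and four are necessary and sufficient. Different links involve disjoint sets of edges.

The setting therefore costs $9\ell$ interviews plus one for each unsatisfied link. Taking $K=9\ell$ proves both claims. ∎

This proof depends on deductions. With longer lists, hardness persists when they are forbidden.

**Theorem 7.** *In the model without deductions, ICR-Dec is W[1]-hard in $K$ for SMPI instances.*

*Proof.* We reduce from Multicoloured Independent Set with classes $V_1,\dots,V_k$. For each class, take a clock of width one whose positions are its vertices. For each edge $uv$ with $u\in V_i$, $v\in V_j$ and $i<j$, add the edge $m_uw_v$, ranked below all clock edges at both ends. Agents know all their true comparisons, except that an agent on a rung cannot compare it with any worse edge. By Lemma 5, the stable matchings are the settings.

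By Lemma 4, rejecting the unused edges of a clock at position $\tau$ requires exactly three interviews: the rung, $m_\tau x_\tau$ and $w_\tau y_{\tau-1}$. A new edge $m_uw_v$ is rejected without interviews if either end holds a track edge. Otherwise both $u$ and $v$ are chosen positions, and this edge needs an interview of its own. Hence $3k$ interviews suffice exactly when some setting chooses an independent set. ∎

### 3.3 Kernels

A *polynomial compression* is a polynomial-time reduction, to any problem, whose output size is polynomial in the parameter. Polynomial kernels are a special case. Vertex Cover has one, but choosing the matching destroys this property.

**Theorem 8.** *ICR-Dec for SMTI instances, parameterized by $K$, has no polynomial compression unless* NP $\subseteq$ coNP/poly.

*Proof.* Let $(G_1,k),\dots,(G_n,k)$ be Vertex Cover instances, each with vertex set $\mathbb Z_N$ and $M$ edges, where $k\le N$. By the cross-composition theorem [4], it suffices to construct in polynomial time an instance with $K\le N^{O(1)}$ that is a yes-instance exactly when some $(G_j,k)$ is.

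Take one clock of length $n$ and width $N$. At level $j$ we place the Vertex Cover construction of [20] for $G_j$. For each edge $uv$ of $G_j$, oriented arbitrarily, add the edge $m_{j,u}w_{j,v+j}$. Each agent ranks its new edges immediately after its rung. Initially they form one tie with the rung, and all other ties are singletons.

In $\mu_\tau$, a new edge of level $j$ is rejected without interviews by its man if $\tau<j$, and by its woman if $\tau>j$. If $\tau=j$, both ends dominate it. So every setting is stable, and by Lemma 1 no new edge is stable. By Lemma 5, the stable matchings are $\mu_1,\dots,\mu_n$.

All unused clock edges are rejected without interviews. By Observation 2, $T$ certifies $\mu_j$ exactly when it contains every new edge of level $j$ and, for each of them, one of the two adjacent rungs. The least size of such a set is $M$ plus the vertex cover number of $G_j$. Take $K=M+k$. ∎

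## 4 Fixed-parameter tractable variants

### 4.1 Preliminaries

A Boolean relation is *bijunctive* if it is a conjunction of clauses with at most two literals. Its *Gaifman graph* joins two coordinates when the projection onto them is not all of $\{0,1\}^2$. A graph is *$2K_2$-free* if no induced subgraph consists of two disjoint edges.

**Theorem 9** (Kim et al. [15, Theorem 1.2]). *Fix a finite set of bijunctive relations with $2K_2$-free Gaifman graphs. The following problem is FPT in $k$: given constraints over these relations with positive integer weights, and integers $k$ and $W$, decide whether some assignment violates at most $k$ constraints, of total weight at most $W$.*

We use clauses with at most two literals, and *chains*
$$(\ell_1\to\ell_2)\wedge(\ell_2\to\ell_3)\wedge(\ell_3\to\ell_4)$$
of literals on four distinct variables. A chain counts as one constraint. It implies $\ell_i\to\ell_j$ for all $i<j$, so its Gaifman graph is complete and Theorem 9 applies.

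The next lemma combines known constructions [5, 9, 11]. We give a proof because we need particular variables to be present.

**Lemma 10.** *For any market one can construct in polynomial time a 2-CNF formula $\Phi$ containing a distinct variable $d(a,e)$ for each agent $a$ and incident edge $e$, with the following properties.*

1. *Each satisfying assignment encodes a stable matching $\mu$, in the sense that $d(a,e)$ is true exactly when $a$ dominates $e$ in $\mu$. Every stable matching is encoded.*
2. *If the market is bipartite, then after negating a suitable set of variables, every two-literal clause is an implication between variables. This set contains the variables $d(a,e)$ of exactly one side.*

*Proof.* Suppose first that all capacities are one. The stable edges can then be found in polynomial time [10, 11].

For an agent $a$ with list $e_1\succ_a\dots\succ_a e_h$, introduce variables $p_{a,0},\dots,p_{a,h}$, where $p_{a,i}$ means that $a$ holds one of its first $i$ edges. Include the clauses $\neg p_{a,0}$ and $p_{a,i-1}\to p_{a,i}$. Write $d(a,e_i)=p_{a,i-1}$ and $d^+(a,e_i)=p_{a,i}$. For each edge $e=ab$, and both orders of its ends, include:

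- $d(a,e)\leftrightarrow\neg d^+(b,e)$, if $e$ is stable;
- $d^+(a,e)\to d(a,e)$ and $d(a,e)\vee d(b,e)$, otherwise.

By Lemma 1, every stable matching satisfies these clauses. Conversely, given a satisfying assignment, let $a$ select $e$ if $d^+(a,e)\wedge\neg d(a,e)$. Each agent selects at most one edge. A selected edge is stable, so its other end selects it too. The selected edges thus form a matching whose dominations are given by $d$. An edge dominated at neither end must be stable, and is then selected. So the matching is stable. Property 2 follows by negating all variables of one side.

For general capacities, replace $a$ by clones $a^1,\dots,a^{\kappa(a)}$ of capacity one. Replace each edge $e=ab$ by a cycle of six new agents $(e_a,u_1,u_2,e_b,u_3,u_4)$, each preferring its successor to its predecessor. Agent $e_a$ ranks $a^1,\dots,a^{\kappa(a)}$, in this order, between its successor and its predecessor, and similarly for $e_b$. Each clone of $a$ ranks the agents $e_a$ according to $\succ_a$. This construction preserves bipartiteness, with clones on their original sides.

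Each cycle agent is the first choice of its predecessor, so it is matched in every stable matching. This leaves three states for the cycle:

- *used:* $u_1u_2$ and $u_3u_4$, with $e_a$ and $e_b$ matched to clones;
- *refused by $a$:* $u_4e_a$, $u_1u_2$ and $e_bu_3$;
- *refused by $b$:* $e_au_1$, $u_2e_b$ and $u_3u_4$.

In each state, all unused cycle edges are dominated. The unused edges at clones of $a$ are all dominated exactly when two conditions hold. First, the used edges at $a$ occupy $a^1,a^2,\dots$ in order of preference. Second, for each edge refused by $a$, every clone of $a$ holds a better edge.

Hence the used edges form a stable matching of the original market, and every stable matching arises in this way. Moreover, $a$ dominates $e$ exactly when $a^{\kappa(a)}$ dominates its edge to $e_a$. Apply the first construction to the new market, and take the corresponding variable as $d(a,e)$. ∎

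### 4.2 Reduction from ICR-Dec to chains of implications

Fix a market with ties. By Observation 2,
$$a\text{ rejects an edge of a tie }C\quad\Longrightarrow\quad\mu(a)\cap C\subseteq T.\tag{1}$$
So a matched edge needs an interview if either end rejects an edge tied with it. Written directly, this condition uses clauses with three literals, and the interview must be charged only once when both ends need it. The following distinction turns it into a single chain.

**Definition 11.** A stable edge $e$ is *quiet* if some stable matching $\nu$ contains $e$ and neither end $a$ of $e$ dominates in $\nu$ a stable edge of $C_a(e)$.

An edge $e=ab$ belongs to the encoded matching exactly when $d(a,e)$ and $d(b,e)$ are both false. Stable edges and quiet edges can therefore be recognized in polynomial time, by adding unit clauses to $\Phi$.

We add a variable $r(a,e)$, intended to mean that $a$ rejects $e$. For each tie $C$ of $a$ we add a variable $s(a,C)$, intended to mean that $a$ rejects some edge of $C$. When an edge $e=ab$ is fixed, we abbreviate
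$$d_a=d(a,e),\qquad r_a=r(a,e),\qquad s_a=s(a,C_a(e)),\qquad t_a=d(a,e^*),$$
where $e^*$ is the truly best edge of $C_a(e)$. Thus $t_a$ says that $a$ rejects $e$ without interviews, and it implies $d_a$.

The *hard constraints* are the clauses of $\Phi$ and, for each edge $e=ab$ and both orders of its ends:

- $r_a\to d_a$ and $r_a\to s_a$;
- $d_a\to r_a$ if $e$ is stable, and $r_a\vee r_b$ if it is not.

The *soft constraints* of $e$ are of two kinds.

| Edge $e=ab$ | Blocking constraints | Matching constraint |
|---|---|---|
| not stable | $t_a\vee t_b$ | none |
| stable, not quiet | $d_a\to t_a$; $\ d_b\to t_b$ | $d_a\vee d_b$ |
| quiet | $d_a\to t_a$; $\ d_b\to t_b$ | the chain $s_a\to d_a\to\neg d_b\to\neg s_b$ |

**Lemma 12.**

1. *Let an assignment satisfy the hard constraints and encode $\mu$. Each edge of $B(\mu)$ has exactly one violated blocking constraint, and other edges have none. The set $T$ of edges with a violated soft constraint certifies $\mu$.*
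2. *If a set $T$ certifies a matching $\mu$, then some assignment satisfies the hard constraints, and its violated soft constraints belong to distinct edges of $T$.*

*Proof of part 1.* The claim about blocking constraints is immediate for edges that are not stable and for edges of $\mu$. For a stable edge $e\notin\mu$, Lemma 1 shows that exactly one of $d_a,d_b$ is true, say $d_a$. Then $t_b$ is false and $d_b\to t_b$ holds. The constraint $d_a\to t_a$ fails exactly when $t_a$ is false too, that is, when $e\in B(\mu)$.

It remains to show that each $f\in B(\mu)$ is rejected after the interviews $T$. We know that $f\in T$. Since $\mu$ is stable, the hard constraints give an end $a$ with $r(a,f)$ true. So $a$ dominates $f$, and $s(a,C)$ is true for $C=C_a(f)$.

Every $e\in\mu(a)\cap C$ is a stable edge with $d_a$ and $d_b$ false and $s_a$ true. It violates either form of the matching constraint, so it lies in $T$. All other edges of $\mu(a)$ lie in better ties. By Observation 2, $a$ rejects $f$.

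*Proof of part 2.* Take a satisfying assignment of $\Phi$ encoding $\mu$, and give $r$ and $s$ their intended meanings. A stable edge outside $\mu$ is dominated at only one end, which must therefore reject it. This proves $d_a\to r_a$ for stable edges. The other hard constraints are immediate.

An edge of $B(\mu)$ can only be rejected by an agent holding an edge tied with it. So $B(\mu)\subseteq T$ by Observation 2. By part 1, the violated blocking constraints belong to distinct edges of $T\setminus\mu$. It suffices to show that an edge $e=ab$ whose matching constraint is violated lies in $T\cap\mu$.

Suppose that $e$ is not quiet. Violation then means that $e\in\mu$. As $\mu$ is not a witness in Definition 11, some end $a$ dominates a stable edge of $C_a(e)$. We have just seen that $a$ rejects this edge. So $e\in T$ by (1).

Suppose that $e$ is quiet, with witness $\nu$. The implication $d_a\to\neg d_b$ holds by Lemma 1. By symmetry we may therefore assume that $s_a$ is true and $d_a$ is false. Then $a$ is full in $\mu$ and rejects some $f\in C_a(e)$. By (1), it is enough to prove that $e\in\mu$.

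Assume otherwise. Since $a$ is full in $\mu$ and $e\in\nu(a)\setminus\mu(a)$, there is an edge $g\in\mu(a)\setminus\nu(a)$. Agent $a$ does not dominate $e$ in $\mu$, so by Lemma 1 it dominates $g$ in $\nu$. Consequently
$$e\succ_a g\succ_a f.$$
Ties are intervals, so $g\in C_a(e)$. Thus $a$ dominates in $\nu$ a stable edge of $C_a(e)$, contrary to the choice of $\nu$. ∎

**Theorem 13.** *For markets with ties, with arbitrary capacities and not necessarily bipartite, ICR-Dec is FPT in $K$. This remains true if interviews have positive integer costs and their total cost must also be at most a given bound $W$.*

*Proof.* Give each soft constraint the cost of its edge, and each hard constraint the weight $W+1$. By Lemma 12, a suitable set of interviews exists if and only if some assignment violates at most $K$ constraints, of total weight at most $W$. Apply Theorem 9. For the unweighted problem, take unit costs and $W=K$. ∎

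The interviews themselves can be found by fixing variables one at a time with hard unit clauses.

With ties, every set certifying $\mu$ contains $B(\mu)$. Hence
$$\lambda=\min\{|B(\mu)|:\mu\text{ is stable}\}$$
is a lower bound on the benchmark. In bipartite markets, only the excess over this bound needs to be small.

**Theorem 14.** *For bipartite markets with ties and arbitrary capacities, $\lambda$ can be computed in polynomial time, and ICR-Dec with unit costs is FPT in $K-\lambda$.*

*Proof.* Negate variables as in Lemma 10. The two-literal clauses of $\Phi$ become implications between variables. So do the blocking constraints: $t_a\vee t_b$ involves opposite sides, and $d_a\to t_a$ involves a single agent.

Form a network on the variables of $\Phi$, with a source $\top$ and a sink $\bot$. An implication $u\to v$ becomes an arc $(u,v)$. Unit clauses $v$ and $\neg v$ become arcs $(\top,v)$ and $(v,\bot)$. Arcs from $\Phi$ have infinite capacity, and arcs from blocking constraints have capacity one.

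Identify an assignment with the cut whose source side consists of $\top$ and the true variables. The finite cuts are the satisfying assignments of $\Phi$, and one exists because bipartite markets have stable matchings. By Lemma 12, the cut encoding $\mu$ has capacity $|B(\mu)|$. So the maximum flow has value $\lambda$. If $K<\lambda$, answer no.

Otherwise take a maximum flow that is a sum of $\lambda$ unit flows along simple paths. The capacity of every finite cut equals $\lambda$ plus its capacity in the residual network. Delete the blocking constraints, and for each residual arc $(u,v)$ of finite capacity $c$, insert $c$ soft copies of $u\to v$. Keep all hard constraints and matching constraints. The new instance has polynomial size.

Every assignment satisfying the hard constraints now violates exactly $\lambda$ fewer soft constraints than before. Apply Theorem 9 with $k=W=K-\lambda$, giving weight one to soft constraints and weight $W+1$ to hard constraints. ∎

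We can now locate the boundary of tractability.

**Corollary 15.** *Let $\mathcal C$ be a class of finite partial orders closed under isomorphism, taking induced suborders and adding a new greatest element. Consider ICR-Dec, with deductions, on SMPI instances whose initial orders all belong to $\mathcal C$. If every member of $\mathcal C$ is a list with ties, the problem is FPT in $K$. Otherwise it is W[1]-hard in $K$.*

*Proof.* The first case follows from Theorem 13. In the second case, incomparability is not transitive in some member of $\mathcal C$. That member has two comparable elements and a third that is incomparable with both. Restricting to these three and adding a greatest element gives $Q\in\mathcal C$. The linear orders on at most three elements are induced suborders of $Q$, so Theorem 6 applies. ∎

## 5 Conclusion and Future Work

With ties, an optimal set of interviews contains only matched pairs and potential blocking pairs, and the needs of two matched agents fit into one chain of implications. Beyond ties, deductions let unrelated parts of the market share an interview, which is enough for W[1]-hardness.

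Three questions remain. First, our dependence on the parameter is inherited from flow-augmentation and is not practical. Is time $2^{O(K)}|I|^{O(1)}$ possible for SMTI? Second, Theorem 7 uses lists of unbounded length, so we have not located the boundary in the model without deductions. Third, in view of the fairness concern raised in [20], it would be useful to know whether Theorem 13 survives a separate limit on each agent's interviews.
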